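\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathfrak{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A scalar proof of Rosenthal-type inequalities\\
for martingales in 2-smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Pinelis's bound, in a corrected form,
on the $t$th moment of a martingale with bounded conditional second moments of
the increments in a separable $(2,D)$-smooth Banach space. The norm is never
differentiated or smoothed: the higher moments are obtained from the second one
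by the triangle inequality and Taylor's formula for a power of a real variable.
The correction is a factor $D^{t-2\lfloor t/2\rfloor}$ in one term. It equals $1$
if $D=1$ or $t$ is an even integer; for every other $t>0$, the uncorrected bound
is shown to fail when $D$ is large. For $D>1$ and $t>2$, the proof also lowers
the coefficients of the remaining terms.
\end{abstract}

\section{Introduction, summary, and discussion}\label{intro}

Let $(\X,\|\cdot\|)$ be a nonzero separable Banach space which is $(2,D)$-smooth
for some $D>0$, that is,
\begin{equation}\label{eq:smooth}
 \|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2\qquad(x,y\in\X).
\end{equation}
The choice $x=0$ shows that $D\ge1$. Consider an $\X$-valued martingale
$(S_i,\F_i)_{i\ge0}$ starting at $S_0=0$, with increments $X_i:=S_i-S_{i-1}$, and
write $\E_i:=\E(\,\cdot\,|\F_i)$. The standing assumption is that there are
positive real numbers $b_1,b_2,\dots$ with
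\begin{equation}\label{eq:cond}
 \E_{i-1}\|X_i\|^2\le b_i^2\quad\text{almost surely}\qquad(i\ge1).
\end{equation}
For real $s\ge0$ and integers $n\ge0$, put
\[
 A_n^{(s)}:=\sum_{i=1}^n\E\|X_i\|^s\in[0,\infty]
 \quad\text{and}\quad
 B_n:=\Big(\sum_{i=1}^nb_i^2\Big)^{1/2}.
\]
Let $\J_{n,j}$ be the family of the $j$-element subsets $J$ of $\{1,\dots,n\}$,
and let $\mu_n(J):=\min(J\cup\{n+1\})$. Empty sums equal $0$, while empty
products and $0^0$ equal $1$.

Fix positive functions $p$ and $q$ on $[2,\infty)$ satisfying
\begin{equation}\label{eq:pq}
\begin{gathered}
 p(2)+q(2)\ge1,\qquad \min\big(p(s),q(s)\big)\ge1\quad(s>2),\\
 p(s)^{1/(3-s)}+q(s)^{1/(3-s)}\le1\quad(s>3),
\end{gathered}
\end{equation}
and for $s\ge2$ define
\[
 \alpha(s):=\frac{s-2+D^2}{s-1}\,q(s)
 \quad\text{and}\quad
 \beta(s):=\frac s2\,(s-2+D^2)\,p(s).
\]

\begin{theorem}\label{th:main}
Let $t\ge0$ be real, and put
\[
 m:=\lfloor t/2\rfloor,\qquad
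 c_j^{(t)}:=\alpha(t-2j)\prod_{k=0}^{j-1}\beta(t-2k),\qquad
 \tilde c_m^{(t)}:=\prod_{k=0}^{m-1}\beta(t-2k).
\]
Under conditions \eqref{eq:smooth}--\eqref{eq:pq}, for every integer $n\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
 \E\|S_n\|^t\le\sum_{j=0}^{m-1}c_j^{(t)}
   &\sum_{J\in\J_{n,j}}A_{\mu_n(J)-1}^{(t-2j)}\prod_{i\in J}b_i^2\\
 {}+D^{t-2m}\,\tilde c_m^{(t)}
   &\sum_{J\in\J_{n,m}}\big(A_{\mu_n(J)-1}^{(2)}\big)^{t/2-m}\prod_{i\in J}b_i^2.
\end{aligned}
\end{equation}
Moreover, \eqref{eq:main} remains true if $\alpha(s)$ and $\beta(s)$ are
replaced, for all $s>2$, by
\[
 \alpha_*(s):=q(s)
 \quad\text{and}\quad
 \beta_*(s):=\frac s2\,\big((s-1)p(s)+D^2-1\big).
\]
\end{theorem}

This replacement can only decrease the bound, because for $s>2$
\begin{equation}\label{eq:gain}
\begin{aligned}
 \alpha(s)-\alpha_*(s)&=\tfrac1{s-1}\,(D^2-1)\,q(s)\ge0,\\
 \beta(s)-\beta_*(s)&=\tfrac s2\,(D^2-1)\big(p(s)-1\big)\ge0.
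\end{aligned}
\end{equation}
All proofs are collected in Section~\ref{proofs}.

The first assertion of Theorem~\ref{th:main} is Theorem~1 of Pinelis
\cite{pin12}, with the same hypotheses and the same $c_j^{(t)}$ and
$\tilde c_m^{(t)}$, but with one difference: \emph{the factor $D^{t-2m}$ is
missing there.} (References to \cite{pin12} are to its arXiv version; the journal
version has not been compared with it.) The two statements coincide if $D=1$ or
$t$ is an even integer. In general, however, the statement printed in
\cite{pin12} is false, and so it is the corrected one that is proved here. Indeed,
for $0<t<2$ the printed bound reads $\E\|S_n\|^t\le(A_n^{(2)})^{t/2}$, with no
dependence on $D$. Section~\ref{factor} gives counterexamples for every $t>0$
other than the even integers, and shows that the exponent $t-2m$ of $D$ cannot be
lowered. The same factor should accompany $\tilde c_m^{(t)}$ in
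\cite[Corollary~2]{pin12}. The applications to concentration of measure in
\cite{pin12} involve only $D=1$ and are unaffected.

For moments of low order one obtains the following.

\begin{corollary}\label{cor:low}
Under conditions \eqref{eq:smooth}--\eqref{eq:pq}, for $t\in(2,4]$ and $n\ge0$,
\[
 \E\|S_n\|^t\le q(t)A_n^{(t)}+D^{t-2}\big((t-1)p(t)+D^2-1\big)B_n^t.
\]
In particular,
\begin{equation}\label{eq:low}
 \E\|S_n\|^t\le A_n^{(t)}+D^{t-2}(t-2+D^2)B_n^t\quad\text{for}\quad t\in(2,3].
\end{equation}
\end{corollary}

As observed in \cite{pin12}, a single symmetric jump occurring with small
probability shows that $A_n^{(t)}$ cannot have a coefficient below $1$ in such an
inequality. In \eqref{eq:low} this value is attained for every $D$; the
corresponding coefficient in \cite{pin12} is $(t-2+D^2)/(t-1)$.

Let us compare the proof with the earlier ones. The general scheme, in which the
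exponent is lowered by $2$ at each step, is that of Pinelis \cite{pin80,pin12}.
In \cite{pin12} the step rests on a bound for the second derivative of
$\theta\mapsto\|x+\theta y\|^t$. A 2-smooth norm need not be twice
differentiable, and so that argument relies on the reduction in
\cite[Lemmas~2.2 and~2.3, Remark~2.4]{pin94}: the martingale is stopped, then
approximated by one with finitely many values, and then the squared norm is
convolved with a Gaussian measure on a finite-dimensional space. Van Neerven and
Veraar \cite[Section~2.1]{NV} showed how to obtain such derivative bounds without
this reduction. They use instead the Fr\'echet differentiability of
$\|\cdot\|^2$, the Lipschitz continuity of its derivative, and the existence of
second derivatives almost everywhere on lines; see also \cite[Section~2]{ZK}.

None of these tools is needed below. We expand the function $u\mapsto u^s$,
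$s>2$, between the two \emph{numbers} $\|S_{i-1}\|$ and $\|S_i\|$. Their
difference $\Delta$ satisfies $|\Delta|\le\|X_i\|$, which takes care of the
remainder. The linear term no longer has mean zero, but the identity
\[
 2\|S_{i-1}\|\,\Delta=\|S_i\|^2-\|S_{i-1}\|^2-\Delta^2
\]
reduces it to the increment of the squared norm. Thus 2-smoothness enters only
through a second-moment inequality, Lemma~\ref{lem:two}. This also explains why
$\alpha_*$ does not involve $D$.

Lemma~\ref{lem:two} itself is known; see \cite[Proposition~2.5]{pin94} and, for
the conditional form, \cite[Lemma~2.4]{NV}. It is derived here from
\eqref{eq:smooth} in a few lines, by a dyadic version of an argument of Ricard
and Xu \cite[proof of Theorem~1]{RX}; cf.\ also \cite[Lemma~A.1]{HNTW}. A
different way to dispose of the ambient space, through an auxiliary martingale in
the plane, is used in \cite{KS} for Hilbert spaces and in \cite{DLP} for
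uniformly smooth ones.

\section{Martingales in $L^r$ and the factor $D^{t-2m}$}\label{factor}

In this section, let $D>1$ and $\X=L^r[0,1]$ with $r:=D^2+1$. This space is
$(2,D)$-smooth, because $L^r$ is $(2,\sqrt{r-1}\,)$-smooth for every
$r\in[2,\infty)$ \cite[Proposition~2.1]{pin94}. Nothing in this section is used
in the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:factor}
Fix $p$ and $q$ as in \eqref{eq:pq} and a real $t>0$ which is not an even
integer. Suppose that \eqref{eq:main}, with a number $K\ge0$ in place of
$D^{t-2m}$, holds for all $n$, all martingales in $L^r[0,1]$ starting at $0$, and
all positive $b_i$ satisfying \eqref{eq:cond}. Then
\begin{equation}\label{eq:K}
 K\ge D^{t-2m}\prod_{k=0}^{m-1}\frac{D^2}{(t-2k-2+D^2)\,p(t-2k)}.
\end{equation}
\end{proposition}

For $t\in(0,2)$ the product in \eqref{eq:K} is empty, so that the factor
$D^{t-2m}$ is exact for each $D>1$. For any other $t$ in the proposition and
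fixed $p$ and $q$, the product has a positive limit as $D\to\infty$. Hence $K=1$
fails for large $D$, and so does any power of $D$ with an exponent less than
$t-2m$.

For instance, in $L^4[0,1]$ with $t=3$ and $p(3)=q(3)=1$, one needs
$K\ge3\sqrt3/4>1$.

\section{Proofs}\label{proofs}

Theorem~\ref{th:main} follows by iterating the second of the next two lemmas.

\begin{lemma}\label{lem:two}
For each $i\ge1$, almost surely,
\[
 \E_{i-1}\|S_i\|^2\le\|S_{i-1}\|^2+D^2\E_{i-1}\|X_i\|^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The martingale is square-integrable by \eqref{eq:cond}. Put
$V:=D^2\E_{i-1}\|X_i\|^2$ and, for rational $\theta$,
\[
 g(\theta):=\E_{i-1}\|S_{i-1}+\theta X_i\|^2-\|S_{i-1}\|^2-\theta^2V.
\]
Outside one null set, for all rational $u$ and $\theta$,
\[
 g(0)=0,\qquad g(\theta)\ge-\theta^2V,\qquad g(u+\theta)+g(u-\theta)\le2g(u).
\]
The second relation is Jensen's inequality, and the third comes from
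\eqref{eq:smooth} with $x=S_{i-1}+uX_i$ and $y=\theta X_i$. The choices
$u=\theta$ and $u=0$ give $g(2\theta)\le2g(\theta)$ and
$g(\theta)\le-g(-\theta)$. Therefore, for all integers $k\ge0$,
\[
 g(1)\le2^kg(2^{-k})\le-2^kg(-2^{-k})\le2^{-k}V,
\]
whence $g(1)\le0$.
\end{proof}

Write $M_n^{(s)}:=\E\|S_n\|^s$. For a sequence $f=(f_n)_{n\ge0}$ in $[0,\infty]$,
let
\[
 (Tf)_n:=\sum_{i=1}^nb_i^2f_{i-1}.
\]
Inequalities between sequences, and powers of sequences, are understood termwise.
The map $T$ is additive, positively homogeneous, and order-preserving.

\begin{lemma}\label{lem:step}
For every real $s>2$,
\[
 M^{(s)}\le\alpha_*(s)A^{(s)}+\beta_*(s)\,TM^{(s-2)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Abbreviate $p=p(s)$ and $q=q(s)$. Conditions \eqref{eq:pq} give
$(u+v)^{s-2}\le pu^{s-2}+qv^{s-2}$ for $u,v\ge0$, by subadditivity if $s\le3$ and
by H\"older's inequality with exponents $s-2$ and $\frac{s-2}{s-3}$ if $s>3$.

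Fix $n$. We may suppose that $A_n^{(s)}<\infty$, which makes all the terms below
integrable. For $1\le i\le n$, let $R:=\|S_{i-1}\|$ and $\Delta:=\|S_i\|-R$.
Taylor's formula for $u\mapsto u^s$ on $[0,\infty)$ yields
\begin{align*}
 \|S_i\|^s-R^s
 &=sR^{s-1}\Delta
   +s(s-1)\Delta^2\int_0^1(1-\theta)(R+\theta\Delta)^{s-2}\,\mathrm d\theta\\
 &\le sR^{s-1}\Delta+\tfrac{s(s-1)}2\,pR^{s-2}\Delta^2+q|\Delta|^s\\
 &=\tfrac s2R^{s-2}\Big[\|S_i\|^2-R^2+\big((s-1)p-1\big)\Delta^2\Big]+q|\Delta|^s.
\end{align*}
Here $|\Delta|\le\|X_i\|$ and $(s-1)p-1>0$. So, by Lemma~\ref{lem:two} and
\eqref{eq:cond}, the conditional expectation of the bracket given $\F_{i-1}$ is
at most $\big(D^2+(s-1)p-1\big)b_i^2$. Since $R$ is $\F_{i-1}$-measurable,
\[
 M_i^{(s)}-M_{i-1}^{(s)}\le\beta_*(s)\,b_i^2M_{i-1}^{(s-2)}+q\E\|X_i\|^s.
\]
Summation over $i=1,\dots,n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
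Lemma~\ref{lem:two} gives $M^{(2)}\le D^2A^{(2)}$ and hence, by Jensen's
inequality,
\begin{equation}\label{eq:base}
 M^{(s)}\le D^s\big(A^{(2)}\big)^{s/2}\qquad(0\le s\le2).
\end{equation}
Next,
\begin{equation}\label{eq:rec}
 M^{(s)}\le\alpha(s)A^{(s)}+\beta(s)\,TM^{(s-2)}\qquad(s\ge2).
\end{equation}
For $s>2$ this follows from Lemma~\ref{lem:step} and \eqref{eq:gain}. For $s=2$
the right-hand side is $D^2\big(q(2)A^{(2)}+p(2)B^2\big)$, which is at least
$D^2A^{(2)}$ by \eqref{eq:cond} and \eqref{eq:pq}.

Apply \eqref{eq:rec} successively with $s=t-2j$ for $j=0,\dots,m-1$, and then
\eqref{eq:base} with $s=t-2m$, to get
\[
 M^{(t)}\le\sum_{j=0}^{m-1}c_j^{(t)}\,T^jA^{(t-2j)}
   +D^{t-2m}\,\tilde c_m^{(t)}\,T^m\big[(A^{(2)})^{t/2-m}\big].
\]
This is \eqref{eq:main}, because for $j\ge1$
\[
 (T^jf)_n=\sum_{n\ge i_1>\dots>i_j\ge1}b_{i_1}^2\cdots b_{i_j}^2\,f_{i_j-1}
 =\sum_{J\in\J_{n,j}}f_{\mu_n(J)-1}\prod_{i\in J}b_i^2,
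\]
and for $j=0$ the last sum is $f_n$. To obtain the second assertion, use
Lemma~\ref{lem:step} itself in place of \eqref{eq:rec} whenever $s>2$.
\end{proof}

The remaining two proofs use an estimate from \cite{pin12}: for $s\ge0$,
\begin{equation}\label{eq:riemann}
 (TB^s)_n=\sum_{i=1}^n(B_i^2-B_{i-1}^2)B_{i-1}^s
 \le\int_0^{B_n^2}u^{s/2}\,\mathrm du=\frac2{s+2}\,B_n^{s+2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
By \eqref{eq:base}, \eqref{eq:cond}, and \eqref{eq:riemann},
\[
 TM^{(t-2)}\le D^{t-2}\,TB^{t-2}\le\tfrac2t\,D^{t-2}B^t.
\]
Insert this into Lemma~\ref{lem:step} with $s=t$. For $t\le3$, conditions
\eqref{eq:pq} allow $p(t)=q(t)=1$, which gives \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Let $\rho_1,\rho_2,\dots\in L^r[0,1]$ be the Rademacher functions, and let
$\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric random signs, with
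their natural filtration. For $\delta\in(0,1)$, consider $S_0:=0$ and the Riesz
products
\[
 S_n:=\varepsilon_1\prod_{i=2}^n(1+\delta\varepsilon_i\rho_i)\qquad(n\ge1).
\]
They form a martingale, with $X_1=\varepsilon_1$ and
$X_i=\delta\varepsilon_i\rho_iS_{i-1}$ for $i\ge2$. Put
\[
 \kappa:=\Big(\frac{(1+\delta)^r+(1-\delta)^r}2\Big)^{1/r}>1.
\]
The $\rho_i$ are independent symmetric signs on $[0,1]$, and so the following
norms are non-random:
\[
 \|S_n\|=\kappa^{n-1}\quad(n\ge1),\qquad\|X_1\|=1,\qquad
 \|X_i\|=\delta\kappa^{i-2}\quad(i\ge2).
\]
Take $b_i:=\|X_i\|$, so that $B_n^2=A_n^{(2)}$. Summing a geometric progression,
we find that for $s>0$
\[
 \lim_{n\to\infty}\frac{A_n^{(s)}}{\|S_n\|^s}=\frac{\delta^s}{\kappa^s-1}.
\]
As $\delta\downarrow0$, one has
$\kappa^s-1\sim\frac s2(r-1)\delta^2=\frac s2D^2\delta^2$. Hence the last ratio
tends to $D^{-2}$ if $s=2$ and to $0$ if $s>2$.

Now let $P:=\prod_{k=0}^{m-1}(t-2k-2+D^2)\,p(t-2k)$. In the assumed inequality,
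bound the sum over $\J_{n,j}$ by $A_n^{(t-2j)}B_n^{2j}$ for $j<m$, and apply
\eqref{eq:riemann} $m$ times to the sum over $\J_{n,m}$, which is
$(T^mB^{t-2m})_n$. The result is
\[
 \|S_n\|^t\le\sum_{j=0}^{m-1}c_j^{(t)}A_n^{(t-2j)}B_n^{2j}+KPB_n^t.
\]
Since $t$ is not an even integer, $t-2j>2$ for all $j<m$. Dividing by $\|S_n\|^t$
and letting first $n\to\infty$ and then $\delta\downarrow0$, we arrive at
$1\le KPD^{-t}$, which is \eqref{eq:K}.
\end{proof}

\end{document}
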